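# A Shared Capacity in Networked SIS Epidemics: Global Convergence for Equal Healing Rates and a Sharp Local Stability Threshold for Unequal Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous-time susceptible-infected-susceptible (SIS) epidemic on a strongly connected network of $n$ sub-populations with positive infection and healing rates. A known controller keeps each sub-population below its own cap by scaling its infection rate with its unused capacity. We ask what happens when the capacity is shared, so that one broadcast gain scales all infection rates. The closed loop need not be monotone, and the answer depends on the ratio $\Theta$ of the largest to the smallest healing rate. If $\Theta=1$, the endemic equilibrium, when it exists, attracts every nonzero feasible state. It is locally exponentially stable for all networks and all capacity weights if and only if $\Theta\le\theta_n$. Here $\theta_n$ is given by an explicit formula, with $\theta_3=9$, $\theta_4=5$ and $\theta_n=1+\pi^2/n+O(n^{-2})$. Above $\theta_n$, periodic epidemics occur on suitably weighted undirected paths. We also give a modified controller that respects the shared capacity and achieves global convergence for all positive healing rates.

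## 1. Introduction

The analysis of networked SIS epidemics goes back to Lajmanovich and Yorke (1976). They showed that on a strongly connected network the disease either dies out or settles at a unique endemic equilibrium. One would like a mitigation policy to preserve this behavior, since a policy that creates waves of infection must be tightened and relaxed indefinitely.

For a single disease and decentralized feedback, several such guarantees are available. Ye et al. (2019) proved convergence when each agent raises its healing rate in response to its own infection level. Gracy et al. (2026) studied that class of controllers for two viruses. Our starting point is Wang et al. (2022), which continues the discrete-time work of Wang et al. (2021). There, agent $i$ has a healthcare capacity $1/c_i$ and multiplies its infection rate by the unused fraction $1-c_ix_i$ of that capacity. The authors remark that this factor could be announced by a central authority.

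Districts or age groups, however, often use the same hospitals. The constraint is then on a weighted sum of infection levels, and the authority has one unused fraction to announce to everybody. Does the controller still make the epidemic settle?

The closest results we know concern awareness models. Paarporn et al. (2016) studied a discrete-time model that includes a broadcast of total prevalence. They proved that an endemic fixed point exists and observed its stability numerically. Bizyaeva et al. (2023) let agents react to filtered observations of other agents. They analyzed local bifurcations and showed that, on regular graphs with sparse communication, the uniform endemic equilibrium can lose stability. Neither work proves global convergence to an endemic equilibrium.

Linearizing our system leads to an M-matrix plus a nonnegative rank-one matrix. Bierkens and Ran (2014) asked when such a sum is stable, for singular M-matrices. They gave a counterexample and several sufficient conditions, covering dimension two and the case in which a perturbing vector is a null vector. Further counterexamples are due to Anehila and Ran (2020). We obtain a sharp condition in every dimension that does not restrict the size of the perturbation.

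*Contributions:* We show that the broadcast gain respects the shared capacity and, above the usual epidemic threshold, yields exactly one endemic equilibrium (Propositions 1 and 2). Our main results concern this equilibrium, on strongly connected networks with positive rates.

1. If the healing rates are equal, it attracts every nonzero feasible state. A compensated controller has the same property for arbitrary healing rates; see Proposition 3.
2. If the ratio of the healing rates is at most $\theta_n$, it is locally exponentially stable for all networks and capacity weights; see Proposition 4.
3. Every larger ratio permits instability and periodic solutions, even on an undirected path with a common infection rate; see Proposition 5. Moreover, $\theta_n=1+\pi^2/n+O(n^{-2})$; see Proposition 6.

Two classical ideas enter the proofs. One is the max–min Lyapunov function of consensus theory (Moreau, 2004), which Al-Radhawi and Angeli (2016) applied to reaction rates. The other is to study an eigenvalue through the convex hull of the entries of its eigenvector (Dmitriev and Dynkin, 1946).

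Section 2 formulates the problem, Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $[r]_+=\max\{r,0\}$. Vector inequalities are entrywise, and $\mathbf x>0$ means that every entry is positive. The all-ones vector is $\mathbf 1$, the imaginary unit is $\mathrm i$, and $s(\cdot)$ is the spectral abscissa. A *sinusoid* is a function $a\cos t+b\sin t$ with $a,b$ real.

## 2. Problem Formulation

### 2.1 Networked SIS model with local capacities

There are $n\ge2$ agents, and $x_i$ is the infected fraction of sub-population $i$. The controlled model of Wang et al. (2022) is

$$
\dot x_i=F_i(\mathbf x)-\gamma_ix_i,\qquad F_i(\mathbf x)=\beta_i\phi_i(x_i)\sum_{j=1}^na_{ij}x_j,\qquad \phi_i(z)=(1-c_iz)(1-z). \tag{1}
$$

Put $A=[a_{ij}]$, $B=\operatorname{diag}(\beta_i)$, $\Gamma=\operatorname{diag}(\gamma_i)$ and $\boldsymbol\gamma=\Gamma\mathbf 1$. The following assumptions hold throughout.

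**Assumption 1.** For all $i\in[n]$, $\beta_i>0$, $\gamma_i>0$ and $c_i\ge0$.

**Assumption 2.** The matrix $A$ is nonnegative and irreducible.

The choice $c_i=0$ means that agent $i$ has no local cap. Let $\bar x_i=1/\max\{1,c_i\}$. Then $\phi_i(0)=1$ and $\phi_i(\bar x_i)=0$, while $\phi_i>0$ and $\phi_i'<0$ on $[0,\bar x_i)$.

For $c_i>1$, Wang et al. (2022) state that the bounds $x_i\le1/c_i$ are preserved and that the disease dies out if $s(BA-\Gamma)\le0$. Otherwise they obtain convergence to an endemic equilibrium provided all $c_i\ge2$. Our proofs do not use these statements.

### 2.2 SIS model with a shared capacity

Fix a weight vector $\mathbf w\ge0$. The *load* $\ell=\ell(\mathbf x)=\mathbf w^T\mathbf x$ is the occupied fraction of the shared capacity. The weight $w_i$ can reflect the size of sub-population $i$ and its rate of severe cases. The feasible set and its interior are

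$$
\mathcal D=\{\mathbf x:0\le x_i\le\bar x_i\ \forall i,\ \ell\le1\},\qquad
\mathcal D^\circ=\{\mathbf x:0<x_i<\bar x_i\ \forall i,\ \ell<1\}.
$$

We add an input to (1):

$$
\dot x_i=F_i(\mathbf x)-\gamma_ix_i+u_i,\qquad \mathbf x(0)\in\mathcal D. \tag{2}
$$

Scaling every infection rate by the unused fraction $1-\ell$ gives the *common-gain controller*

$$
u_i=-\ell(\mathbf x)F_i(\mathbf x). \tag{3}
$$

If $i\neq j$, $a_{ij}=0$ and $w_j>0$, then $\partial\dot x_i/\partial x_j<0$ on $\mathcal D^\circ$. So the cooperative structure of (1) is lost in general. Write $\gamma_{\min}=\min_i\gamma_i$ and

$$
\Theta=\max_i\gamma_i/\gamma_{\min}.
$$

**Problem 1.**

(i) For which $\Theta$ does controller (3) give a stable endemic equilibrium for every network and every $\mathbf w$?

(ii) Is there a controller, using only local measurements and the broadcast value $\ell$, that keeps the state in $\mathcal D$ and guarantees convergence for all $\Theta$?

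## 3. Main Results

Together with (3), we study the *compensated controller*

$$
u_i=-\ell(\mathbf x)\big[F_i(\mathbf x)-(\gamma_i-\gamma_{\min})x_i\big]_+ . \tag{4}
$$

**Remark 1.** Controller (4) exempts from the feedback those new infections that are offset by the agent's excess healing rate. It coincides with (3) on $\mathcal D$ when $\Theta=1$. Under either controller,

$$
(1-\ell)F_i-\gamma_ix_i\le\dot x_i\le F_i-\gamma_ix_i\qquad\text{on }\mathcal D. \tag{5}
$$

Thus (4) also acts only by reducing contacts, and at a given state it never asks for a larger reduction than (3).

On $\mathcal D^\circ$, define

$$
R_i=\frac{F_i}{x_i}-\gamma_i+\gamma_{\min}\quad(i\in[n]),\qquad R_0=\frac{\gamma_{\min}}{1-\ell}. \tag{6}
$$

Under (4), the dynamics become

$$
\frac{\dot x_i}{x_i}=\Phi_\ell(R_i),\qquad \Phi_\ell(r)=r-\ell[r]_+-\gamma_{\min}. \tag{7}
$$

The function $\Phi_\ell$ is the same for all agents, is strictly increasing, and vanishes at $R_0$.

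### 3.1 Feasibility and equilibria

**Proposition 1.** Under (3) or (4), the set $\mathcal D$ is positively invariant. If $\mathbf x(0)\ne0$, then $\mathbf x(t)\in\mathcal D^\circ$ for all $t>0$.

*Proof.* The vector field is locally Lipschitz. By (5), $\dot x_i\ge0$ where $x_i=0$, and $\dot x_i<0$ where $x_i=\bar x_i$. Where $\ell=1$, both controllers give $\dot x_i\le-\gamma_{\min}x_i$, so $\dot\ell\le-\gamma_{\min}$. Nagumo's theorem gives invariance.

The two strict inequalities also exclude $x_i(t)=\bar x_i$ and $\ell(t)=1$ for $t>0$, since the constraint would have been violated just before $t$. Finally, (5) gives

$$
\tfrac{d}{dt}\big(e^{\gamma_it}x_i\big)\ge e^{\gamma_it}(1-\ell)F_i\ge0 .
$$

Hence a positive coordinate stays positive. If $x_j>0$ on $(0,\infty)$ and $a_{ij}>0$, then also $x_i>0$ on $(0,\infty)$. Irreducibility completes the proof. $\square$

**Proposition 2.** Consider (2) under (3) or (4).

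(i) If $s(BA-\Gamma)\le0$, the origin is globally asymptotically stable in $\mathcal D$.

(ii) If $s(BA-\Gamma)>0$, every nonzero trajectory stays bounded away from the origin. There is exactly one nonzero equilibrium $\mathbf x^*\in\mathcal D$, and it lies in $\mathcal D^\circ$.

*Proof.* Let $\sigma=s(BA-\Gamma)$, let $\boldsymbol\xi>0$ be a corresponding left Perron vector, and put $V=\boldsymbol\xi^T\mathbf x$. By (5),

$$
\dot V\le\sigma V-\sum_i\xi_i\beta_i\big(1-\phi_i(x_i)\big)(A\mathbf x)_i .
$$

If $\sigma\le0$, the right side is nonpositive on $\mathcal D$ and negative on $\mathcal D^\circ$. Proposition 1 and LaSalle's principle give (i).

Let $\sigma>0$. By (5), $\dot V=\sigma V+O(V^2)$. So for some small $\eta>0$ we have $\dot V\ge\sigma V/2$ whenever $V\le\eta$. Every nonzero trajectory therefore enters the compact, convex, positively invariant set $\mathcal D\cap\{V\ge\eta\}$. By Brouwer's theorem this set contains an equilibrium. By Proposition 1, every nonzero equilibrium lies in $\mathcal D^\circ$.

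At such an equilibrium, $F_i/x_i$ equals $\gamma_i/(1-\ell)$ under (3), and $\gamma_i+\gamma_{\min}\ell/(1-\ell)$ under (4). Both expressions increase with $\ell$. Let $\mathbf x,\mathbf x'$ be nonzero equilibria with $\ell(\mathbf x)\ge\ell(\mathbf x')$, so that

$$
F_i(\mathbf x)/x_i\ge F_i(\mathbf x')/x_i'\qquad\text{for all } i.
$$

Choose $i$ maximizing $x_i/x_i'$. Then $(A\mathbf x)_i/x_i\le(A\mathbf x')_i/x_i'$. If $x_i>x_i'$, we also have $\phi_i(x_i)<\phi_i(x_i')$, which contradicts the display. Thus $\mathbf x\le\mathbf x'$. The two loads are then equal, and exchanging $\mathbf x$ and $\mathbf x'$ gives $\mathbf x=\mathbf x'$. $\square$

The two controllers have different endemic equilibria in general. We write $\mathbf x^*$ for the one under discussion.

### 3.2 Global convergence

On $\mathcal D^\circ$, for $i,j\in[n]$, put

$$
q_{ij}=\beta_i\phi_i(x_i)a_{ij}\frac{x_j}{x_i}\ge0,\qquad q_{i0}=-\beta_i\phi_i'(x_i)(A\mathbf x)_i>0 .
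$$

Direct differentiation shows that the Jacobian of $(F_i/x_i)_{i\in[n]}$ with respect to $(\log x_j)_{j\in[n]}$ is $-L(\mathbf x)$, where

$$
(L\mathbf y)_i=\sum_{j=1}^nq_{ij}(y_i-y_j)+q_{i0}y_i. \tag{8}
$$

The next proof treats the shared capacity as an additional agent, labeled $0$. The quantities $R_0,\dots,R_n$ then obey a consensus equation.

**Proposition 3.** Let $s(BA-\Gamma)>0$. Use controller (4), or use controller (3) with $\Theta=1$. Then $\mathbf x(t)\to\mathbf x^*$ for every $\mathbf x(0)\in\mathcal D\setminus\{0\}$.

*Proof.* By Remark 1, it suffices to treat (4). Put $\rho_i=\Phi_\ell(R_i)$ for $0\le i\le n$. Then $\rho_0=0$, and $\rho_i=\dot x_i/x_i$ for $i\ge1$. Set $q_{00}=0$ and $q_{0j}=\gamma_{\min}w_jx_j/(1-\ell)^2$. Differentiating (6) and using (8) gives

$$
\dot R_i=\sum_{j=0}^nq_{ij}(\rho_j-\rho_i),\qquad i=0,1,\dots,n. \tag{9}
$$

Each difference $\rho_j-\rho_i$ has the sign of $R_j-R_i$. So $\dot R_i\le0$ at every maximizing index, and $\dot R_i\ge0$ at every minimizing index. Hence, for $t>0$, the function $R^+=\max_{0\le i\le n}R_i$ is nonincreasing and $R^-=\min_{0\le i\le n}R_i$ is nondecreasing.

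The $\omega$-limit set $\Omega$ of the trajectory is nonempty, compact and invariant. It excludes the origin by Proposition 2, so it lies in $\mathcal D^\circ$ by Proposition 1. Both $R^+$ and $R^-$ are constant on $\Omega$.

Consider a solution lying in $\Omega$ for all real times. Suppose that $R_i(t)=R^+$ for some $i\ge1$. Then $t$ is a maximum point of $R_i(\cdot)$, so $\dot R_i(t)=0$. All terms in (9) are nonpositive and $q_{i0}>0$, so $R_0(t)=R_i(t)$. Thus $R_0=R^+$ at all times. The same argument gives $R_0=R^-$.

All the $R_i$ therefore equal $R_0$ on $\Omega$. By (7), $\Omega$ consists of equilibria, and so $\Omega=\{\mathbf x^*\}$. $\square$

**Remark 2.** In the setting of Proposition 3, the state at any time $t_0>0$ certifies a capacity margin for all later times:

$$
1-\ell(t)\ge\gamma_{\min}/R^+(t_0),\qquad t\ge t_0 .
$$

Taking $\mathbf w=0$ covers, for positive healing rates, the range $1<c_i<2$ left open by Wang et al. (2022). That special case is cooperative and is also accessible by classical methods.

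### 3.3 The exact tolerance for unequal healing rates

Let $\mathcal M_n$ be the set of real $n\times n$ matrices with nonpositive off-diagonal entries and positive row sums. At $\mathbf x^*$, put

$$
M=(1-\ell)L\in\mathcal M_n,\qquad v_j=\frac{w_jx_j^*}{1-\ell}\ge0 .
$$

Under (3), $\dot x_i/x_i=(1-\ell)F_i/x_i-\gamma_i$. Under (4), $R_i>0$ near $\mathbf x^*$, so there $\dot x_i/x_i=(1-\ell)R_i-\gamma_{\min}$. In logarithmic coordinates, the Jacobian at $\mathbf x^*$ is therefore

$$
-(M+\boldsymbol\gamma\mathbf v^T)\ \text{ under (3)},\qquad -(M+\gamma_{\min}\mathbf 1\mathbf v^T)\ \text{ under (4)}. \tag{10}
$$

For an integer $k\ge1$ and $t\ge0$, let $C_k(t)=\cos^k(t/k)$ if $t<k\pi/2$, and let $C_k(t)=0$ otherwise. By concavity of $\log\cos$,

$$
\prod_j\cos\delta_j\le C_k(t)\quad\text{whenever at most $k$ numbers }\delta_j\in[0,\pi/2)\text{ have sum }t. \tag{11}
$$

Define $\theta_2=\infty$ and, for $n\ge3$,

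$$
\theta_n=\inf_{\substack{2\le m\le n-1\\ \pi/2<\psi<\pi}}\ \frac{C_m(\psi)^{-1}-\cos\psi}{C_{n+1-m}(2\pi-\psi)-\cos\psi}, \tag{12}
$$

where $m$ is an integer. Each quotient has a positive denominator and exceeds $1$.

**Lemma 1.** Let $M\in\mathcal M_n$, $\mathbf v\ge0$ and $\mathbf g>0$, with $\max_ig_i/\min_ig_i\le\theta_n$. Then all eigenvalues of $M+\mathbf g\mathbf v^T$ have positive real part.

*Proof.* Rescale $\mathbf g$ and $\mathbf v$ so that $\min_ig_i=1$. In this proof, write $\Theta=\max_ig_i$. Suppose that the conclusion fails.

*Step 1: a periodic solution.* By Gershgorin's theorem, the eigenvalues of $M$ have positive real part. Since $M$ is a nonsingular M-matrix, $M^{-1}\ge0$, and so

$$
\det(M+\tau\mathbf g\mathbf v^T)=(1+\tau\mathbf v^TM^{-1}\mathbf g)\det M>0\qquad(\tau\ge0).
$$

Hence for some $\tau\in(0,1]$ the matrix $M+\tau\mathbf g\mathbf v^T$ has an eigenvalue $\mathrm i\omega$ with $\omega>0$. Replace $M$ by $M/\omega$ and $\mathbf v$ by $\tau\mathbf v/\omega$.

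The equation $\dot{\mathbf y}=(M+\mathbf g\mathbf v^T)\mathbf y$ now has a nonzero solution whose entries are sinusoids. The sinusoid $\mathbf v^T\mathbf y$ is not identically zero, because $M$ has no imaginary eigenvalue. After scaling $\mathbf y$ and shifting time,

$$
\mathbf v^T\mathbf y=\sin t,\qquad \dot{\mathbf y}=M\mathbf y+\mathbf g\sin t .
$$

*Step 2: the upper envelope.* Let $p(t)=\max\{0,y_1(t),\dots,y_n(t)\}$ and $p_0=p(0)$. Since $\mathbf v\ge0$, we have $p>0$ on $(0,\pi)$. Whenever $y_i=p$,

$$
\dot y_i-g_i\sin t=(M\mathbf y)_i\ge(M\mathbf 1)_i\,p\ge0,
$$

and the last inequality is strict if $p>0$.

Write $y_i(t)=P_i\cdot(\cos t,\sin t)$ with $P_i\in\mathbb R^2$. Then $p$ is the support function of the convex hull of $0,P_1,\dots,P_n$, and this hull is not a single point. The circle of directions splits into arcs of length at most $\pi$, one for each vertex. On each arc, $p$ is the sinusoid of that vertex. There are two cases.

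- If the origin is not a vertex, there are at most $n$ arcs. Cutting the circle at $t=0$ divides $[0,2\pi]$ into at most $n+1$ intervals.
- If the origin is a vertex, its arc is some $[t',t'']\subset[\pi,2\pi]$. The other arcs divide $[0,t']$ into at most $n$ intervals. Redefine $p$ to be zero on all of $[t',2\pi]$, and take this as the last interval.

In both cases $p$ is continuous on $[0,2\pi]$, and $p(2\pi)\le p_0$. We obtain points $0=t_0<\dots<t_N=2\pi$, with $N\le n+1$ and $\delta_k=t_k-t_{k-1}\le\pi$. On $[t_{k-1},t_k]$, the function $p$ is a sinusoid and

$$
\dot p\ge\hat g_k\sin t\quad\text{for some constant }\hat g_k\in[1,\Theta]. \tag{13}
$$

The inequality is strict where $p>0$. Derivatives at endpoints are one-sided.

We use two identities, valid for every sinusoid $f$:

$$
f(a)=-\dot f(a+\pi/2),\qquad f(b-\delta)=f(b)\cos\delta-\dot f(b)\sin\delta. \tag{14}
$$

By the first, a sinusoid that is positive at $a$ and nondecreasing on $[a,b]$ must have $b-a<\pi/2$.

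*Step 3: a lower bound from the first half-period.* Let $m$ be the largest index with $t_m<\pi$, and put $\psi=t_m$. At least two intervals follow $t_m$, so $m\le n-1$.

Put $f=p+\cos t$. By (13), $f$ is nondecreasing on $[0,\pi]$, and $f(0)=1+p_0>0$. Hence $\delta_1,\dots,\delta_m$ and $\pi-\psi$ are all less than $\pi/2$. It follows that $\pi/2<\psi<\pi$ and $m\ge2$. For $n=2$ this is already a contradiction.

For $1\le k\le m$, the left derivative of $f$ at $t_k$ is positive. So (14) gives $f(t_{k-1})<f(t_k)\cos\delta_k$. Multiplying these inequalities and using (11), we obtain

$$
f(\psi)>(1+p_0)S,\qquad S=C_m(\psi)^{-1}. \tag{15}
$$

*Step 4: an upper bound from the second half-period.* Put $h=p+\Theta\cos t$. We claim that

$$
h(\psi)\le(\Theta+p_0)C,\qquad C=C_{n+1-m}(2\pi-\psi). \tag{16}
$$

This is clear if $h(\psi)\le0$, so assume $h(\psi)>0$. On $[t_m,t_{m+1}]$ the sinusoid $p+\hat g_{m+1}\cos t$ is nondecreasing. Its value at $\psi$ is at least $h(\psi)$, because $\cos\psi<0$. Therefore $\delta_{m+1}<\pi/2$.

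By (13), the one-sided derivatives of $h$ are nonnegative at all points of $[\pi,2\pi]$. This interval contains $t_{m+1}$, so (14) gives $h(\psi)\le h(t_{m+1})\cos\delta_{m+1}$. In particular, $h$ is positive and nondecreasing on $[t_{m+1},2\pi]$. Each later interval then satisfies $\delta_k<\pi/2$ and $h(t_{k-1})\le h(t_k)\cos\delta_k$. Since $h(2\pi)\le\Theta+p_0$, inequality (11) proves (16).

*Step 5: conclusion.* Subtract (15) from (16) and use $C\le1\le S$:

$$
(\Theta-1)\cos\psi<\Theta C-S+p_0(C-S)\le\Theta C-S .
$$

Thus $\Theta>(S-\cos\psi)/(C-\cos\psi)\ge\theta_n$, a contradiction. $\square$

**Proposition 4.** Let $s(BA-\Gamma)>0$. Under (3), $\mathbf x^*$ is locally exponentially stable if $\Theta\le\theta_n$. Under (4), it is locally exponentially stable for every $\Theta$.

*Proof.* Apply Lemma 1 to (10), with $\mathbf g=\boldsymbol\gamma$ and $\mathbf g=\gamma_{\min}\mathbf 1$ respectively. $\square$

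We next show that $\theta_n$ cannot be increased, even within a narrow class of networks.

**Proposition 5.** Let $n\ge3$, $\Theta>\theta_n$ and $c_1,\dots,c_n\ge0$ be given. There are healing rates taking exactly the values $1$ and $\Theta$, and a symmetric tridiagonal matrix $A$ satisfying Assumption 2, for which the following hold under controller (3).

(i) For some common infection rate $\beta$ and some $\mathbf w>0$, the endemic equilibrium exists and is unstable, and almost every trajectory in $\mathcal D$ fails to converge.

(ii) For some common infection rate $\beta$ and some $\mathbf w>0$, there is a nonconstant periodic solution in $\mathcal D^\circ$.

*Proof.* Choose $(m,\psi)$ in (12) such that, with $S$ and $C$ as in (15) and (16),

$$
S-\cos\psi<\Theta(C-\cos\psi). \tag{17}
$$

Set $\gamma_k=1$ for $k\le m$ and $\gamma_k=\Theta$ for $k>m$.

*Step 1: a directed chain.* For $\delta\in(0,\pi/2)$, let

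$$
C'=\cos^{n-m}(\delta)\cos\big(\psi+(n-m)\delta\big).
$$

If $C>0$, take $\delta=(2\pi-\psi)/(n+1-m)$, which gives $C'=C$. If $C=0$, take $\delta$ close to $\pi/2$, so that $C'$ is close to $0$. In either case (17) holds with $C'$ in place of $C$.

Set $\lambda_k=\omega\cot(\psi/m)$ for $k\le m$ and $\lambda_k=\omega\cot\delta$ for $k>m$. Here $\omega>0$ is small enough that all $\lambda_k<1$. Define $M_0$ by $(M_0\mathbf y)_k=\lambda_k(y_k-y_{k+1})$, with $y_{n+1}=0$. The vector $\mathbf z=(\mathrm i\omega I+M_0)^{-1}\boldsymbol\gamma$ satisfies

$$
(\lambda_k+\mathrm i\omega)z_k=\gamma_k+\lambda_kz_{k+1},\qquad z_{n+1}=0. \tag{18}
$$

Put $Z_k=\prod_{j\le k}\lambda_j/(\lambda_j+\mathrm i\omega)$, with $Z_0=1$. Solving (18) gives

$$
\mathrm i\omega z_1=\sum_{k=1}^n\gamma_k(Z_{k-1}-Z_k)=1-Z_m+\Theta(Z_m-Z_n).
$$

We have $\operatorname{Re}Z_m=(\cos\psi)/S$ and $\operatorname{Re}Z_n=C'/S$. So (17) gives $\operatorname{Re}(\mathrm i\omega z_1)<0$, that is, $\operatorname{Im}z_1>0$. Also $\operatorname{Im}z_n<0$, by (18).

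For $k<n$, the real and imaginary parts of (18) read

$$
\lambda_k\operatorname{Re}(z_{k+1}-z_k)=-\omega\operatorname{Im}z_k-\gamma_k,\qquad
\lambda_k\operatorname{Im}(z_{k+1}-z_k)=\omega\operatorname{Re}z_k .
$$

Let $k$ be the last index with $\operatorname{Im}z_k>0$. These equations give $\operatorname{Re}z_{k+1}<\operatorname{Re}z_k<0$. If $\operatorname{Im}z_{k+1}=0$, then $k+1<n$, and the same equations show that $z_{k+2}$ has negative real and imaginary parts. In either case:

**(Q)** The vector $\mathbf z$ has an entry in the open second quadrant and an entry in the open third quadrant.

*Step 2: an undirected approximation.* For $\mathbf x\in\prod_k(0,\bar x_k)$, put

$$
\nu_k=\frac{x_k^2}{\phi_k(x_k)},\qquad \kappa_k=-\frac{x_k\phi_k'(x_k)}{\phi_k(x_k)}=\frac{x_k}{1-x_k}+\frac{c_kx_k}{1-c_kx_k}.
$$

As $x_k$ ranges over $(0,\bar x_k)$, the value $\kappa_k$ ranges over $(0,\infty)$. Define $M=[m_{kj}]$ by

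$$
(M\mathbf y)_k=\lambda_k(y_k-y_{k+1})+\lambda_{k-1}\frac{\nu_{k-1}}{\nu_k}(y_k-y_{k-1})+\gamma_k\kappa_ky_k, \tag{19}
$$

omitting the first term for $k=n$ and the second for $k=1$.

Choose $x_n$ with $\gamma_n\kappa_n=\lambda_n$, and let $x_k=\varepsilon^{n-k}$ for $k<n$. Then $M\to M_0$ as $\varepsilon\to0$. For small $\varepsilon$, the vector $\mathbf z=(\mathrm i\omega I+M)^{-1}\boldsymbol\gamma$ therefore satisfies (Q), and $\sum_{j\ne k}|m_{kj}|<1$ for every $k$. Both conditions are open.

The determinant of $[\boldsymbol\gamma,M\boldsymbol\gamma,\dots,M^{n-1}\boldsymbol\gamma]$ is a rational function of $(\mathbf x,\lambda_1,\dots,\lambda_{n-1})$. It is not identically zero: when these $\lambda_k$ vanish and the numbers $\gamma_k\kappa_k$ are distinct, it is a nonzero multiple of a Vandermonde determinant. After a small perturbation of these parameters, we may thus also assume that $(M,\boldsymbol\gamma)$ is controllable.

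*Step 3: crossing the imaginary axis.* By (Q), the point $-1$ lies in the interior of the cone generated by two entries of $\mathbf z$. Giving the other entries small positive weights, we find $\mathbf v>0$ with $\mathbf v^T\mathbf z=-1$. The polynomial

$$
\chi_{\mathbf v}(\zeta)=\det(\zeta I+M+\boldsymbol\gamma\mathbf v^T)
$$

then vanishes at $\pm\mathrm i\omega$. Write it as $(\zeta^2+\omega^2)r_0(\zeta)$.

For a controllable single-input pair, the pole placement theorem says that $\mathbf v\mapsto\chi_{\mathbf v}$ is an affine bijection from $\mathbb R^n$ onto the real monic polynomials of degree $n$. Choose a real monic $r$ of degree $n-2$, close to $r_0$, with no root on the imaginary axis. For small $|\mu|$, we obtain a smooth family $\mathbf v(\mu)>0$ with

$$
\chi_{\mathbf v(\mu)}(\zeta)=\big((\zeta-\mu)^2+\omega^2\big)r(\zeta). \tag{20}
$$

*Step 4: realization as an epidemic.* Put $\tilde q_{kj}=-m_{kj}$ for $j\ne k$, and $\tilde q_{kk}=\gamma_k-\sum_{j\ne k}\tilde q_{kj}>0$. Define

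$$
a_{kj}=\frac{\nu_k\tilde q_{kj}}{x_kx_j},\qquad \beta=1+\mathbf 1^T\mathbf v(\mu),\qquad w_j=\frac{v_j(\mu)}{\beta x_j}.
$$

By (19), $A$ is nonnegative, symmetric, tridiagonal and irreducible. At the point $\mathbf x$ we have $1-\ell=1/\beta$. Consequently,

$$
(1-\ell)q_{kj}=\tilde q_{kj},\qquad (1-\ell)\frac{F_k}{x_k}=\gamma_k,\qquad (1-\ell)q_{k0}=\gamma_k\kappa_k,\qquad \frac{w_jx_j}{1-\ell}=v_j(\mu).
$$

Thus $\mathbf x$ is an endemic equilibrium for every small $|\mu|$. By (10), its characteristic polynomial is (20). By Proposition 2, $s(BA-\Gamma)>0$ and $\mathbf x=\mathbf x^*$.

For $\mu>0$, this equilibrium is hyperbolic and unstable, so its stable manifold has measure zero. By Proposition 2, a nonzero trajectory has no other possible limit. This proves (i).

At $\mu=0$, a simple pair of nonzero eigenvalues crosses the imaginary axis with nonzero speed, and no other eigenvalue lies on that axis. For a smooth family with these properties, the Hopf bifurcation theorem (see Marsden and McCracken, 1976) gives nonconstant periodic solutions arbitrarily near the equilibrium, at parameter values arbitrarily near $0$. This proves (ii). $\square$

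It remains to evaluate the threshold.

**Proposition 6.** We have $\theta_3=9$ and $\theta_4=5$. For $n\ge5$ and $k=\lfloor(n+1)/2\rfloor$,

$$
1+\tanh\frac{\pi^2}{n+1}\le\theta_n\le\sec^k\frac{\pi}{k}. \tag{21}
$$

In particular, $\theta_n=1+\pi^2/n+O(n^{-2})$.

*Proof.* The quotient in (12) equals $(1+H)/(G+H)$, where

$$
H=C_m(\psi)\cos(\pi-\psi),\qquad G=C_m(\psi)\,C_{n+1-m}(2\pi-\psi).
$$

By (11), and since $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$,

$$
H\le C_{m+1}(\pi)\le1,\qquad G\le C_{n+1}(2\pi)\le e^{-2\pi^2/(n+1)} .
$$

The quotient decreases in both $G$ and $H$. It is therefore at least $2/(1+e^{-2\pi^2/(n+1)})$, which is the lower bound in (21).

For the upper bound, take $m=k$ and let $\psi\to\pi$. Since $C_{n+1-k}(\pi)\ge C_k(\pi)$, the limit is at most

$$
\frac{C_k(\pi)^{-1}+1}{C_k(\pi)+1}=C_k(\pi)^{-1}.
$$

Both sides of (21) equal $1+\pi^2/n+O(n^{-2})$.

For $m=n-1$ we have $G=0$, and $H$ attains $C_n(\pi)$ at $\psi=(n-1)\pi/n$. The minimum over $\psi$ is then $1+\sec^n(\pi/n)$. This equals $9$ for $n=3$ and $5$ for $n=4$. The only remaining case is $n=4$, $m=2$. There $H\le1/8$ and $G<1/32$, so the quotient exceeds $32/5$. $\square$

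The following theorem collects Propositions 1–6 and answers Problem 1.

**Theorem 1.** Consider system (2) under Assumptions 1 and 2, with $\mathbf w\ge0$. Controllers (3) and (4) both keep the state in $\mathcal D$. If $s(BA-\Gamma)\le0$, the disease dies out under either controller. If $s(BA-\Gamma)>0$, each closed loop has a unique endemic equilibrium, and the following hold.

(i) Under (3) with equal healing rates, and under (4) with arbitrary healing rates, this equilibrium is locally exponentially stable and attracts all of $\mathcal D\setminus\{0\}$.

(ii) Under (3), it is locally exponentially stable for all such $n$-agent systems with healing-rate ratio $\Theta$ if and only if $\Theta\le\theta_n$. The constant $\theta_n$ is given by (12) and equals $1+\pi^2/n+O(n^{-2})$.

(iii) For every $\Theta>\theta_n$, some such system under (3) has a nonconstant periodic solution. The system can be chosen with a common infection rate on a weighted undirected path with self-loops.

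For controller (3) with $1<\Theta\le\theta_n$, the theorem asserts local stability only. Also, $\theta_n$ is a worst-case threshold. The networks in Proposition 5 have very uneven infection levels, and a particular network may tolerate a much larger ratio.

## 4. Numerical Example

The following example can be checked by hand. Take $n=3$, all $c_i=0$, all $\beta_i=2.02$, and

$$
A=\begin{bmatrix}0&1&0\\0&0&1\\0.08&0&11.92\end{bmatrix},\qquad
\boldsymbol\gamma=\begin{bmatrix}1\\1\\12\end{bmatrix},\qquad
\mathbf w=\begin{bmatrix}50.5\\0\\0\end{bmatrix}.
$$

Only the first group needs hospital care, and the capacity is exhausted when about 2% of that group is infected. The healing-rate ratio is $\Theta=12>\theta_3$.

Since $A\mathbf 1=\boldsymbol\gamma$, the endemic equilibrium under (3) is $\mathbf x^*=\mathbf 1/101$, with load $1/2$. At this point,

$$
M+\boldsymbol\gamma\mathbf v^T=\begin{bmatrix}2.01&-1&0\\1&1.01&-1\\11.92&0&0.2\end{bmatrix}.
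$$

The characteristic polynomial of the Jacobian is

$$
\zeta^3+3.22\,\zeta^2+3.6341\,\zeta+12.52602 .
$$

Because $3.22\times3.6341<11.71<12.52602$, the Routh–Hurwitz test gives two roots in the open right half-plane. As in Proposition 5, almost every trajectory fails to converge, although the capacity is never exceeded.

The compensated controller changes only the third input, from $-\ell F_3$ to $-\ell[F_3-11x_3]_+$. By Theorem 1, every nonzero feasible trajectory then converges to the new endemic equilibrium.

The value $\theta_3=9$ can be seen in a limiting version of this example. Take the chain $M_0$ with $\lambda_1=\lambda_2=1$ and $\lambda_3=0$, together with $\boldsymbol\gamma=(1,1,\Theta)^T$ and $\mathbf v=(1,0,0)^T$. The characteristic polynomial is $(\zeta+1)^3+\Theta-1$, which loses stability at $\Theta-1=8$. This is the classical secant condition for a three-stage feedback loop (Thron, 1991).

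For $n=100$, the size simulated by Wang et al. (2022), inequality (21) gives $1.097<\theta_{100}<1.104$. A 9% spread in healing rates therefore leaves the endemic equilibrium locally stable on every strongly connected network of that size. An 11% spread permits periodic epidemics on some of them.

## 5. Conclusion

We studied capacity-based feedback for a networked SIS epidemic whose sub-populations share one healthcare system. A common gain always enforces the capacity, and it gives global convergence when the healing rates are equal. For unequal rates, we found the exact ratio up to which local stability holds on every $n$-agent network, and showed that periodic epidemics can occur beyond it. Compensating each agent for its excess healing rate restores global convergence.

Two questions remain open. The first is whether the common-gain controller converges globally throughout the range $1<\Theta\le\theta_n$. The second is how to design a convergent controller for several overlapping capacities.
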